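# Learning Monotone Decision Trees in Polynomial Time under Every Product Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone decision trees over uniform random bits can be learned from random examples, to any fixed accuracy, in polynomial time. For continuous features, or binary features whose frequencies have different orders of magnitude, only superpolynomial bounds have been available. We give a polynomial-time algorithm for every product distribution on $\mathbb R^p$. If the regression function is monotone, the algorithm predicts within $\epsilon$ of the best tree with $s$ leaves, in squared error or classification error, in time $\widetilde O(p)\,s^{\widetilde O(1/\epsilon^2)}$. Its sample size is logarithmic in $p$. The marginal distributions are unknown, the labels may be noisy, and the competing tree may be unbalanced and non-monotone. In regression, the competitor may also be an average of any number of trees. For such averages, we prove that statistical query algorithms have complexity $s^{\Omega(\log(1/\epsilon))}$, so the degree of the polynomial must grow with the accuracy.

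## 1 Introduction

Many prediction problems come with the knowledge that the response moves in one direction as each feature increases. This knowledge has computational value. A general decision tree with $s$ leaves can hide a parity of $\log_2 s$ among $p$ variables, so statistical query algorithms need time $p^{\Omega(\log s)}$ to learn it [4]. In a monotone function, by contrast, an influential variable is always correlated with the response.

### 1.1 Monotone decision trees

O'Donnell and Servedio [19] showed that monotone trees with $s$ leaves are learnable from uniform examples on the Boolean cube in time $\mathrm{poly}(p)\,s^{O(1/\epsilon^2)}$. They also treat biased measures on the cube. Blanc, Lange, Qiao, and Tan [3] compete with the best tree for an arbitrary monotone function of uniform bits, in time $\widetilde O(p^2)\,s^{O(\log\log s)}$ for fixed $\epsilon$.

In applications, trees usually split numerical features at thresholds. Blanc, Lange, and Tan [2] study this case under arbitrary product distributions. For monotone targets, they show that a greedy tree with $s^{\widetilde O(\log s/\epsilon^2)}$ leaves competes with the best tree of size $s$, provided the latter has depth $O(\log s)$. Greedy induction on product spaces is also analyzed in [21]. To our knowledge, no polynomial-time algorithm is known for all product distributions, even when the labels are computed without noise by a monotone tree.

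### 1.2 Rare features

The argument of [19] shows that a monotone tree is close to a polynomial of degree $k=O(\sqrt{\log s}/\epsilon)$ in only $2^{O(k)}$ variables. There are then $2^{O(k^2)}=s^{O(1/\epsilon^2)}$ monomials to fit.

The bound on the number of variables fails when some splits are very uneven. The disjunction of $s-1$ features, each present with probability $1/s$, has $s$ leaves but is far from every function of $o(s)$ features. Meanwhile, monotone functions of $\log_2 s$ unbiased bits can require degree of order $\sqrt{\log s}$ [18]. When both phenomena occur in one tree, selecting the variables and then fitting all low-degree monomials costs $s^{\Omega(\sqrt{\log s})}$. Continuous features permit splits of every probability, so they inherit this difficulty.

### 1.3 New contributions

We address two questions.

- Are monotone decision trees learnable in polynomial time under every product distribution?
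- If the target is merely monotone, can one match the best tree in polynomial time?

For fixed accuracy, Theorems 1 and 2 answer both affirmatively. The second answer improves on the running time of [3] even for uniform bits, although our predictor is not a tree. Theorem 3 shows that, for averages of trees, the exponent of a statistical query algorithm must depend on the accuracy.

The proof has three parts. First, we expand in the Haar basis and charge $\sqrt\ell$ for a split at scale $2^{-\ell}$. Terms of total charge $K=O_\epsilon(\sqrt{\log s})$ account for almost all the correlation between a monotone function and a tree. Second, in the terms that matter, every split can be detected by a decision stump after conditioning on some of the other splits. Third, we search for the splits from finest to coarsest. In this order there are only $e^{O(K\sqrt\ell)}$ candidates at scale $2^{-\ell}$, and these counts multiply to $e^{O(K^2)}$.

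### 1.4 Organization

Section 2 gives the setting and the algorithm, and Section 3 states the two main lemmas. Section 4 contains the learning guarantees. Section 5 compares them with earlier bounds and states the lower bound. Section 6 concludes. Full proofs are in the appendix.

## 2 Setup and algorithm

### 2.1 Notation

Logarithms are natural, and $C$ denotes a universal constant that may change from line to line. On $[0,1]^p$, the symbols $|\cdot|$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ denote Lebesgue measure and its $L^2$ inner product and norm. The map $\mathrm{clip}$ truncates to $[-1,1]$, and $\mathrm{sign}(0)=1$.

A dyadic interval $I\subseteq[0,1]$ has *level* $\ell\ge1$ if $|I|=2^{1-\ell}$. Its left and right halves are $I^-$ and $I^+$, and its Haar function is $h_I=|I|^{-1/2}(\mathbf 1_{I^+}-\mathbf 1_{I^-})$. A *dyadic box* is a product of $p$ dyadic intervals.

A *split* is a pair $\alpha=(j,I_\alpha)$ of a coordinate and a dyadic interval, and $\ell(\alpha)$ is the level of $I_\alpha$. A *pattern* $S$ is a set of splits on distinct coordinates. Define

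$$
h_S(u)=\prod_{(j,I)\in S}h_I(u_j),\qquad Q_S=\{u:u_j\in I\text{ for all }(j,I)\in S\},\qquad w(S)=\sum_{\alpha\in S}\sqrt{\ell(\alpha)}.
$$

The $h_S$ form an orthonormal basis, and $h_S^2=\mathbf 1_{Q_S}/|Q_S|$. We write $g_S=\langle g,h_S\rangle$, and $\Pi_{\mathcal A}$ for the projection onto the span of $\{h_S:S\in\mathcal A\}$. We call $w(S)$ the *weight* of $S$. If $w(S)\le K$, then

$$
|S|\le K,\qquad \sum_{\alpha\in S}\ell(\alpha)\le K^2,\qquad \#\{\text{dyadic boxes }Q\supseteq Q_S\}=\prod_{\alpha\in S}\ell(\alpha)\le e^K. \tag{1}
$$

### 2.2 Learning setting

We observe independent copies of $(X,Y)\in\mathbb R^p\times[-1,1]$, with regression function $f(x)=\mathbb E[Y\mid X=x]\in[-1,1]$.

**Assumption 1 (Independent features).** The coordinates of $X$ are independent. Their distributions are arbitrary and unknown.

**Assumption 2 (Monotone regression function).** In each coordinate, $f$ is either nondecreasing or nonincreasing. The directions are unknown.

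Let $\mathcal T_s$ be the set of decision trees with at most $s$ leaves, tests of the form $x_j\le z$, and leaf values in $[-1,1]$. Its convex hull $\mathcal F_s$ is the set of *forests*. Neither trees nor forests are required to be monotone.

We work in quantile coordinates. Let $F_j$ and $q_j$ be the distribution and quantile functions of $X_j$. Let $V$ be uniform on $[0,1]^p$ and independent of $(X,Y)$, and put

$$
U_j=(1-V_j)F_j(X_j-)+V_jF_j(X_j). \tag{2}
$$

Then $U$ is uniform on $[0,1]^p$ and $X_j=q_j(U_j)$ almost surely [20]. As in [15], a test $X_j\le z$ becomes $U_j\le F_j(z)$, so trees keep their size. Monotonicity is also preserved. We therefore regard $f$ and all trees as functions on $[0,1]^p$.

Reflecting a coordinate permutes the dyadic intervals of each level and changes only the signs of the statistics below. In the analysis we may thus take $f$ to be nondecreasing in every coordinate.

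### 2.3 Prior art

Several ingredients have precedents. Screening variables by the impurity reduction of a stump is studied in [12, 15], and growing candidate sets one element at a time is familiar from [1].

Lemma 1 is a weighted, two-function version of the influence bound of [19]. Its weight $\sqrt\ell$ corresponds to the Gaussian isoperimetric profile that underlies geometric influences [14]. Lemma 2 is in the spirit of the theorems of Bourgain [10] and Hatami [11], and of global hypercontractivity [13]. Its use in Proposition 2 parallels the proof of Friedgut's junta theorem [9].

For classification we use the search procedure of Kushilevitz and Mansour [16] and the boosting scheme of Feldman [7].

### 2.4 The screening algorithm

For a split $\alpha=(j,I)$, define

$$
\partial_\alpha g(u)=\frac1{|I|}\int_0^1 g(u)\,(\mathbf 1_{I^+}-\mathbf 1_{I^-})(u_j)\,du_j .
$$

This function does not depend on $u_j$. If $S$ has no split on coordinate $j$, then

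$$
g_{S\cup\{\alpha\}}=|I|^{1/2}(\partial_\alpha g)_S. \tag{3}
$$

Monotonicity gives $0\le\partial_\alpha f\le1$. For a box $Q$ that does not constrain coordinate $j$, define the *contrast*

$$
\mu(\alpha\mid Q)=\mathbb E[\partial_\alpha f(U)\mid U\in Q].
$$

Its square is the population impurity reduction of the stump that halves the node $Q\cap\{u_j\in I\}$ along coordinate $j$.

Given $s\ge2$ and $\epsilon\in(0,1/2]$, set

$$
\eta=\frac{\epsilon}{20},\qquad t=\frac{\eta}{24\sqrt{\log s}},\qquad K=\Big\lceil\frac{\log(1/\eta)}{t}\Big\rceil,\qquad \tau=e^{-20K},\qquad \tau_\ell=\tau\,2^{-K\sqrt\ell}. \tag{4}
$$

Note that $\log s\le K^2$ and $e^{-K}\le e^{-tK}\le\eta$. Below, hats denote the sample estimates of Section 2.5.

> **Algorithm 1 (Nested stump screening).**
>
> 1. Set $\mathcal A_0=\{\emptyset\}$.
> 2. For $k=1,\dots,K$, consider each $S\in\mathcal A_{k-1}$ and each split $\alpha$ on a coordinate not used by $S$, with $w(S\cup\{\alpha\})\le K$. Put $S\cup\{\alpha\}$ in $\mathcal A_k$ if $|\widehat\mu(\alpha\mid Q)|\ge\frac23\tau_{\ell(\alpha)}$ for some dyadic box $Q\supseteq Q_S$.
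> 3. Output $\mathcal A=\bigcup_k\mathcal A_k$ and $H=\mathrm{clip}\big(\sum_{S\in\mathcal A}\widehat f_S\,h_S\big)$.

### 2.5 Computational issues

We count arithmetic operations and comparisons at unit cost. Since the marginals are unknown, we replace each $F_j$ in (2) by the empirical distribution function of a preliminary sample. Call the resulting vector $\widehat U$.

Let $M\ge\max\{2^{K^2},1/\eta\}$. Call a function $\phi$ *simple* if $|\phi|\le M$ and $\phi$ depends only on the first $K^2$ binary digits of at most $M$ coordinates. Appendix D shows that a preliminary sample of size $O(M^8\log(p/\delta))$ gives the following two guarantees, each with probability $1-O(\delta)$.

- **(E1)** For any $N$ simple functions, the averages of $Y\phi(\widehat U)$ over $O(M^4\log(2N/\delta))$ fresh examples all lie within $1/M$ of $\langle f,\phi\rangle$.
- **(E2)** A simple predictor with values in $[-1,1]$ can be converted into a deterministic predictor on $\mathbb R^p$, increasing its squared or classification risk by at most $4\eta$.

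Every contrast and coefficient that Algorithm 1 could request has the form $\langle f,\phi\rangle$ with $\phi$ simple. By (1), there are $\exp(O(K^3+K\log p))$ of them. One batch of examples therefore suffices for all of them, and we compute only those requested.

## 3 Preliminaries

The first lemma limits the correlation between a monotone function and a tree at large weights. Neither the depth of the tree nor its thresholds enter the bound.

**Lemma 1.** *Let $g:[0,1]^p\to[-1,1]$ be nondecreasing in every coordinate, and let $T\in\mathcal F_s$. Then the following series converges absolutely, and*

$$
\Big|\sum_S w(S)\,g_S\,T_S\Big|\le24\sqrt{\log s}.
$$

*Proof sketch.* Monotonicity bounds the series by $2\langle g,\sum_j\xi_j\rangle$, where $\xi_j$ is a signed rate of leaving the current leaf along coordinate $j$. The $\xi_j$ are orthogonal. Their squared norms add up to at most a constant times the entropy of the leaf. See Appendix A. ∎

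The second lemma substitutes for hypercontractivity. A Haar function of level $\ell$ has fourth moment $2^{\ell-1}$, so a general fourth moment bound for weight $K$ must lose a factor $2^{\Omega(K^2)}$. We can afford only $2^{O(K)}$.

**Lemma 2.** *Let $g:[0,1]^p\to[0,1]$. Let $\mathcal B$ be a family of patterns of weight at most $K$, such that $\mathbb E[g\mid Q]\le\tau$ whenever $S\in\mathcal B$ and $Q\supseteq Q_S$ is a dyadic box. If $v=\sum_{S\in\mathcal B}c_Sh_S$ with $|c_S|\le|g_S|$, then*

$$
\mathbb E v^4\le(256e)^K\,\tau\,\|v\|^2.
$$

The hypothesis concerns only boxes that contain the support of a pattern in $\mathcal B$, so $g$ may be large elsewhere. The proof is in Appendix B.

## 4 Learning guarantees

### 4.1 Preliminary results

The three propositions below are proved in Appendix C. For $r>0$, define the smoothing operator

$$
P_rg=\sum_Se^{-rw(S)}g_Sh_S.
$$

**Proposition 1.** *For every $T\in\mathcal F_s$, the function $P_tT$ takes values in $[-1,1]$, and*

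$$
|\langle f,T-P_tT\rangle|\le\eta,\qquad \sum_{w(S)>K}(P_tT)_S^2\le\eta^2.
$$

Call a pattern $S$ *visible* if, for every $\alpha\in S$, there is a dyadic box $Q\supseteq Q_{S\setminus\{\alpha\}}$ with $\mu(\alpha\mid Q)\ge\tau$. The other patterns contribute very little to the correlation of $f$ with any forest.

**Proposition 2.** *For every $T\in\mathcal F_s$,*

$$
\sum_{w(S)\le K,\ S\text{ not visible}}|f_ST_S|\le e^{-K}.
$$

Visibility does not by itself give a search procedure, since each split might be detectable only after the others are known. The level-dependent thresholds $\tau_\ell$ remove this circularity.

**Proposition 3.** *Suppose each estimated contrast is within $\tau_{\ell(\alpha)}/3$ of its true value. Then $\mathcal A$ contains every visible pattern of weight at most $K$, and $|\mathcal A|\le e^{47K^2}$.*

### 4.2 Main results

Write

$$
\Lambda=s^{C\epsilon^{-2}\log^2(1/\epsilon)}.
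$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $s\ge2$ and $\epsilon,\delta\in(0,1/2]$. Algorithm 1, followed by (E2), uses at most $\Lambda\log(p/\delta)$ examples and $\Lambda\,p\log^2(p/\delta)$ operations. With probability at least $1-\delta$, its output $\widehat f$ satisfies*

$$
\mathbb E\big(\widehat f(X)-f(X)\big)^2\le\inf_{T\in\mathcal F_s}\mathbb E\big(T(X)-f(X)\big)^2+\epsilon.
$$

*If $f\in\mathcal F_s$, a smaller choice of $K$ gives the same conclusion with $\Lambda=s^{C/\epsilon^2}$.*

If $Y=f(X)\in\{-1,1\}$ is computed by a monotone tree, then $\mathrm{sign}(\widehat f)$ has error at most $\epsilon$. The bound $s^{O(1/\epsilon^2)}$ of [19] therefore holds for every product distribution on $\mathbb R^p$, with constants independent of the marginals.

### 4.3 Binary classification

Rounding a least squares fit can multiply the optimal classification error by a constant. Appendix E adds a boosting stage that avoids this loss.

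**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $Y\in\{-1,1\}$. Let $\mathrm{opt}_s$ be the infimum of $\mathbb P(T(X)\ne Y)$ over trees $T\in\mathcal T_s$ with values in $\{-1,1\}$. There is an algorithm that uses at most $\Lambda\log(p/\delta)$ examples and $\Lambda\,p\log^2(p/\delta)$ operations and, with probability at least $1-\delta$, outputs a classifier $\widehat c$ with*

$$
\mathbb P(\widehat c(X)\ne Y)\le\mathrm{opt}_s+\epsilon.
$$

In both theorems, the output can be evaluated within the stated time bound.

## 5 Comparison with other methods

***Running time.*** The table lists guarantees from random examples for fixed $\epsilon$.

| Source | Features | Target and competitor | Cost |
|---|---|---|---|
| [6] | binary, any distribution | any tree, noiseless | $p^{O(\log s)}$ |
| [19] | uniform or commonly biased bits | monotone tree | $\mathrm{poly}(p,s)$ |
| [3] | uniform bits | monotone target, any tree | $\widetilde O(p^2)\,s^{O(\log\log s)}$ |
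| [2] | real, independent | monotone target, balanced tree | $s^{\widetilde O(\log s)}$ leaves |
| Theorem 2 | real, independent | monotone regression function, any tree | $\widetilde O(p)\,\mathrm{poly}(s)$ |

The algorithms of [2, 3, 6] return trees, which ours does not. The dependence on $\epsilon$ in [3, 6] is also better than ours.

***Dependence on the accuracy.*** A statistical query algorithm submits functions $\chi(x,y)\in[-1,1]$ and receives $\mathbb E\chi(X,Y)$ up to a given tolerance. Our algorithms use the labels only through such averages. The next result, proved in Appendix F, shows that in this model the exponent in Theorem 1 cannot be a universal constant.

**Theorem 3.** *Fix $0<\epsilon\le e^{-10}/2$ and let $r=\lfloor\frac1{10}\log\frac1{2\epsilon}\rfloor$. Let $s$ be sufficiently large, let $p=s-1$, and let the features be independent Bernoulli$(r/p)$ variables. Suppose a statistical query algorithm achieves $\mathbb E(\widehat f(X)-f(X))^2\le\epsilon$ with probability at least $1/2$, whenever $Y\in\{-1,1\}$ has a nondecreasing regression function $f\in\mathcal F_s$. Then it uses more than $p^{r/8}$ queries or tolerance less than $p^{-r/8}$.*

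## 6 Discussion and conclusion

For any fixed accuracy, monotonicity and independent features suffice to compete with decision trees in polynomial time. No condition is needed on the marginals, the thresholds, or the depth. In fact, the proofs use only that the leaves partition the cube into $s$ boxes.

The constants are large, and we do not propose the algorithm as a practical method. For forests, the optimal exponent among statistical query algorithms lies between orders $\log(1/\epsilon)$ and $1/\epsilon^2$. Our lower bound does not apply to a single noiseless tree, for which a running time polynomial in $p$, $s$, and $1/\epsilon$ is not excluded.

## Appendix

### A Proof of Lemma 1

By linearity, assume $T\in\mathcal T_s$. Ignore leaves of measure zero, and let $\prod_jA_j(u)$ be the leaf containing $u$. The entropy of the leaf of $U$ is at most $\log s$, that is,

$$
\sum_{j=1}^p\mathbb E\log\frac1{|A_j(U)|}\le\log s. \tag{A.1}
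$$

**Step 1: resampling.** For $m\ge0$, let $E_{j,m}$ average coordinate $j$ over dyadic intervals of length $2^{-m}$. Then $\mathrm{Id}-E_{j,m}$ is the projection onto patterns that have a split on coordinate $j$ of level greater than $m$. Put $b_m=\sqrt{m+1}-\sqrt m\le1$. Since $\sum_{m<\ell}b_m=\sqrt\ell$,

$$
\sum_Sw(S)g_ST_S=\sum_{j=1}^p\sum_{m\ge0}b_m\langle g,T-E_{j,m}T\rangle. \tag{A.2}
$$

The function $T-E_{j,m}T$ is bounded by $2$ and supported on a set of measure at most $2s2^{-m}$. Cauchy–Schwarz therefore gives absolute convergence on both sides.

Fix $j$ and $m$. Obtain $U'$ from $U$ by resampling $U_j$ uniformly within its dyadic interval of length $2^{-m}$. The pair $(U,U')$ is exchangeable. Let $D$ be the event that $U$ and $U'$ lie in different leaves. This event is symmetric in the pair, and it equals $\{U_j'\notin A_j(U)\}$. Define

$$
\xi_{j,m}(U)=\mathbb E\big[\mathrm{sign}(U_j-U_j')\mathbf 1_D\mid U\big].
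$$

Using $|T|\le1$, then monotonicity, then exchangeability, we get

$$
\begin{aligned}
|\langle g,T-E_{j,m}T\rangle|
&=\tfrac12\big|\mathbb E[(g(U)-g(U'))(T(U)-T(U'))]\big|\\
&\le\mathbb E\big[|g(U)-g(U')|\mathbf 1_D\big]\\
&=\mathbb E\big[(g(U)-g(U'))\,\mathrm{sign}(U_j-U'_j)\mathbf 1_D\big]=2\langle g,\xi_{j,m}\rangle.
\end{aligned}
$$

Put $\xi_j=\sum_mb_m\xi_{j,m}$. This series converges in $L^2$ by Step 3. The absolute value of (A.2) is then at most $2\|\sum_j\xi_j\|$.

**Step 2: orthogonality.** Let $\gamma_m(U_j)=\mathbb E[\mathrm{sign}(U_j-U_j')\mid U_j]$, which has mean zero. For any interval $A$, exchangeability gives

$$
\mathbb E\big[\mathrm{sign}(U_j-U_j')\mathbf 1(U_j\in A,\ U_j'\in A)\big]=0.
$$

Hence $\xi_{j,m}(U)$ and $\gamma_m(U_j)$ have the same mean on every leaf. Within a leaf, both depend only on $U_j$, and the coordinates are independent. For $i\ne j$, averaging over the leaves gives

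$$
\mathbb E[\xi_{i,m}\,\xi_{j,m'}]=\mathbb E[\gamma_m(U_i)\gamma_{m'}(U_j)]=0.
$$

**Step 3: the diagonal.** Fix a leaf whose $j$th side is $A$. Put $\theta=1-|A|$ and $\lambda=\log(1/|A|)\ge\theta$. We claim that

$$
\mathbb E[\xi_j^2\mid\text{leaf}]^{1/2}\le12\sqrt\lambda. \tag{A.3}
$$

If $u_j\in A$ lies in the dyadic interval $J$ of length $2^{-m}$, then $|\xi_{j,m}|\le|J\setminus A|/|J|$. At most two such intervals meet both $A$ and its complement in positive measure. Therefore

$$
\int_A\xi_{j,m}^2\,du_j\le\min\{2^m\theta^2,\ 2^{1-m}\}. \tag{A.4}
$$

Suppose first that $|A|\ge1/2$. The square roots of the bounds in (A.4) form two geometric series with ratio $2^{-1/2}$, each with largest term at most $2^{1/4}\sqrt\theta$. By Minkowski's inequality, the left side of (A.3) is at most

$$
\sqrt2\cdot\frac{2\cdot2^{1/4}\sqrt\theta}{1-2^{-1/2}}\le12\sqrt\lambda.
$$

Suppose next that $|A|<1/2$, and let $m_0=\lceil\log_2(1/|A|)\rceil\le3\lambda$. Use $|\xi_{j,m}|\le1$ for $m<m_0$, and (A.4) otherwise. The left side of (A.3) is at most

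$$
\sqrt{m_0}+\sum_{m\ge m_0}\big(2^{1-m}/|A|\big)^{1/2}\le\sqrt{3\lambda}+5\le12\sqrt\lambda.
$$

This proves (A.3). Together with Step 2 and (A.1), it gives $\|\sum_j\xi_j\|^2\le144\log s$. ∎

### B Proof of Lemma 2

**Step 1: a square function inequality.** We show that, for finitely many nonzero coefficients $a_S$ in a real Hilbert space with norm $|\cdot|$,

$$
\mathbb E\Big|\sum_S4^{-|S|}a_Sh_S\Big|^4\le\mathbb E\Big(\sum_S|a_S|^2h_S^2\Big)^2. \tag{B.1}
$$

We use Burkholder's inequality [5]: Hilbert-space-valued martingale differences $d_k$ satisfy $\mathbb E|\sum_kd_k|^4\le3^4\,\mathbb E(\sum_k|d_k|^2)^2$.

For $p=1$, put $a=a_\emptyset$, $G=\frac14\sum_Ia_Ih_I$, and $W=\sum_I|a_I|^2h_I^2$. Then $\mathbb EG=0$ and $\mathbb E|G|^2=\mathbb EW/16$. Grouping the terms by level and applying Burkholder's inequality gives $\mathbb E|G|^4\le\frac{81}{256}\mathbb EW^2$. Expanding the fourth power,

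$$
\begin{aligned}
\mathbb E|a+G|^4&\le|a|^4+6|a|^2\mathbb E|G|^2+4|a|\,\mathbb E|G|^3+\mathbb E|G|^4\\
&\le|a|^4+8|a|^2\mathbb E|G|^2+3\,\mathbb E|G|^4\le\mathbb E(|a|^2+W)^2.
\end{aligned}
$$

For general $p$, write the sum on the left of (B.1) as $G_0+\frac14\sum_IG_Ih_I(u_p)$, where $G_0$ and the $G_I$ do not depend on $u_p$. The case $p=1$ bounds its fourth moment by that of the vector $(G_0,(G_Ih_I(u_p))_I)$, taken in a direct sum of Hilbert spaces. For fixed $u_p$, apply the induction hypothesis to this vector. Integrating over $u_p$ proves (B.1).

Taking $a_S=4^{|S|}c_S$ and using $|S|\le K$, we obtain

$$
\mathbb Ev^4\le256^K\sum_{S\in\mathcal B}c_S^2\sum_{S'\in\mathcal B}c_{S'}^2\,\frac{|Q_S\cap Q_{S'}|}{|Q_S||Q_{S'}|}. \tag{B.2}
$$

**Step 2: the inner sum.** Fix $S\in\mathcal B$. If $|Q_S\cap Q_{S'}|>0$, then the sides of the two boxes are nested in each coordinate. The ratio in (B.2) then equals $1/|Q|$, where $Q$ is the smallest dyadic box containing both.

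Group the $S'$ according to $Q$. By Bessel's inequality for $g\mathbf 1_Q$, each group contributes at most

$$
\frac1{|Q|}\sum_{S':\,Q_{S'}\subseteq Q}g_{S'}^2\le\mathbb E[g^2\mid Q]\le\mathbb E[g\mid Q]\le\tau.
$$

By (1), there are at most $e^K$ groups. ∎

### C Proofs of Propositions 1, 2, and 3

**Proof of Proposition 1.** Comparing the two sides on each $h_S$ shows that

$$
P_r=\prod_{j=1}^p\ \sum_{m\ge0}\big(e^{-r\sqrt m}-e^{-r\sqrt{m+1}}\big)E_{j,m}.
$$

Each factor is a convex combination of averaging operators. Thus $P_r$ preserves the range $[-1,1]$ and coordinatewise monotonicity. Applying Lemma 1 to $g=P_rf$ gives

$$
|\langle f,T-P_tT\rangle|=\Big|\int_0^t\sum_Sw(S)(P_rf)_S\,T_S\,dr\Big|\le24\,t\sqrt{\log s}=\eta.
$$

The interchange of sum and integral is justified by absolute convergence. The tail sum in the proposition is at most $e^{-2tK}\|T\|^2\le\eta^2$. ∎

**Proof of Proposition 2.** The sum is convex in $T$, so assume $T\in\mathcal T_s$. Below, $\alpha$ ranges over splits of level at most $K^2$.

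Let $\mathcal B_\alpha$ consist of the patterns $S$ that do not use the coordinate of $\alpha$, satisfy $w(S\cup\{\alpha\})\le K$, and have $\mu(\alpha\mid Q)<\tau$ for all dyadic boxes $Q\supseteq Q_S$. Every pattern in the sum equals $S\cup\{\alpha\}$ for some $\alpha$ and some $S\in\mathcal B_\alpha$. Define

$$
v_\alpha=\sum_{S\in\mathcal B_\alpha}|(\partial_\alpha f)_S|\ \mathrm{sign}\big((\partial_\alpha T)_S\big)\,h_S.
$$

By (3), Hölder's inequality, and $|\partial_\alpha T|\le1$, the sum is at most

$$
\sum_\alpha|I_\alpha|\langle v_\alpha,\partial_\alpha T\rangle\le\Big(\sum_\alpha|I_\alpha|\,\mathbb Ev_\alpha^4\Big)^{1/4}\Big(\sum_\alpha|I_\alpha|\,\mathbb E|\partial_\alpha T|\Big)^{3/4}. \tag{C.1}
$$

Apply Lemma 2 with $g=\partial_\alpha f$, and then (3). This gives

$$
\sum_\alpha|I_\alpha|\,\mathbb Ev_\alpha^4\le(256e)^K\tau\sum_{w(S)\le K}|S|f_S^2\le(256e)^K\tau K.
$$

For the other factor, fix a coordinate $j$ and a level. The intervals $I$ of that level partition $[0,1]$, and $\partial_{(j,I)}$ annihilates $E_{j,0}T$. Hence

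$$
\sum_I|I|\,\mathbb E|\partial_{(j,I)}T|\le\mathbb E|T-E_{j,0}T|\le2\,\mathbb E\big(1-|A_j(U)|\big)\le2\,\mathbb E\log\frac1{|A_j(U)|}.
$$

Summing over coordinates and levels and using (A.1) gives at most $2K^2\log s\le2K^4$. Since $256e\le e^7$, $\tau=e^{-20K}$, and $K\le e^{K/e}$, the right side of (C.1) is at most $2K^{13/4}e^{-13K/4}\le e^{-K}$. ∎

**Proof of Proposition 3.** Let $S=\{\alpha_1,\dots,\alpha_k\}$ be visible with $w(S)\le K$. Order its splits so that their levels satisfy $\ell_1\ge\dots\ge\ell_k$.

Fix $i$, and choose a dyadic box $Q\supseteq Q_{S\setminus\{\alpha_i\}}$ with $\mu(\alpha_i\mid Q)\ge\tau$. Form $Q'$ from $Q$ by dropping the constraints on the coordinates of $\alpha_{i+1},\dots,\alpha_k$. Then $Q'\supseteq Q_{\{\alpha_1,\dots,\alpha_{i-1}\}}$, and

$$
\log_2\frac{|Q'|}{|Q|}\le\sum_{m>i}\ell_m\le\sqrt{\ell_i}\sum_{m>i}\sqrt{\ell_m}\le K\sqrt{\ell_i}.
$$

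Because $\partial_{\alpha_i}f\ge0$,

$$
\mu(\alpha_i\mid Q')\ge\frac{|Q|}{|Q'|}\,\mu(\alpha_i\mid Q)\ge\tau_{\ell_i}.
$$

By induction on $i$, the algorithm puts $\{\alpha_1,\dots,\alpha_i\}$ in $\mathcal A_i$. Thus $S\in\mathcal A$.

To bound $|\mathcal A|$, fix $S\in\mathcal A$ and a dyadic box $Q\supseteq Q_S$. The functions $h_I(u_j)$, for coordinates $j$ not used by $S$, are orthonormal under the uniform distribution on $Q$. Bessel's inequality gives $\sum_\alpha|I_\alpha|\,\mu(\alpha\mid Q)^2\le1$, where $\alpha$ ranges over splits on those coordinates.

An accepted split of level $\ell$ has true contrast at least $\tau_\ell/3$ for some such $Q$. The number of accepted extensions of $S$ at level $\ell$ is therefore at most

$$
e^K\cdot9\cdot2^\ell\tau_\ell^{-2}\le e^{46K\sqrt\ell},
$$

where we used $1\le\sqrt\ell\le K$. Each sequence of levels thus produces at most $\exp(46K\sum_i\sqrt{\ell_i})\le e^{46K^2}$ patterns. There are $2^{K^2}$ sequences of positive integers with sum at most $K^2$, counting the empty one. Hence $|\mathcal A|\le e^{47K^2}$. ∎

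The last two proofs hold for every integer $K\ge\max\{1,\sqrt{\log s}\}$.

### D Proof of Theorem 1

**Verification of (E1) and (E2).** The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that the empirical distribution function of $n$ examples satisfies $\mathbb P(\|\widehat F_j-F_j\|_\infty>\zeta)\le2e^{-2n\zeta^2}$. Take $\zeta=1/(8M^4)$. With the stated preliminary sample, we may assume $|\widehat U_j-U_j|\le\zeta$ for all $j$.

The first $K^2$ digits of $\widehat U_j$ and $U_j$ then differ with probability at most $2^{K^2+1}\zeta$, where the endpoint $1$ is assigned to the last dyadic cell. For a simple $\phi$, it follows that

$$
\mathbb P\big(\phi(\widehat U)\ne\phi(U)\big)\le\frac1{4M^2}. \tag{D.1}
$$

So $Y\phi(\widehat U)$ has bias at most $1/(2M)$. Hoeffding's inequality and a union bound give (E1).

For (E2), both losses lie in $[0,4]$. By (D.1), replacing $U$ by $\widehat U$ raises the risk by at most $\eta$. The resulting predictor depends on $X$ and on the auxiliary vector $V$. By Markov's inequality, fixing $V$ at a random value raises the risk by at most a further $\eta$, with probability at least $\eta/5$. Draw $O(\eta^{-1}\log(1/\delta))$ values of $V$, estimate each risk within $\eta$ on fresh examples, and keep the best. The total increase is at most $4\eta$.

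**The risk bound.** Take $M=e^{CK^2}$ with $C$ large. By (E1), we may assume that Proposition 3 applies and that $\sum_{S\in\mathcal A}(\widehat f_S-f_S)^2\le\eta$.

Let $T\in\mathcal F_s$ and $G=\Pi_{\mathcal A}P_tT$. Then $\|G\|\le\|T\|$, and Propositions 1–3 give

$$
\langle f,T-G\rangle\le|\langle f,T-P_tT\rangle|+\sum_{w(S)>K}|f_S(P_tT)_S|+\sum_{w(S)\le K,\ S\notin\mathcal A}|f_ST_S|\le3\eta.
$$

Consequently,

$$
\|f-\Pi_{\mathcal A}f\|^2\le\|f-G\|^2=\|f\|^2-2\langle f,G\rangle+\|G\|^2\le\|f-T\|^2+6\eta.
$$

Estimating the coefficients adds at most $\eta$, clipping does not increase the error, and (E2) adds at most $4\eta$. The total excess is at most $11\eta\le\epsilon$.

**Resources.** The algorithm uses $e^{O(K^2)}\log(p/\delta)$ examples. It sorts each of the $p$ features once and computes $p\,e^{O(K^2)}$ sample averages. By (4), $K^2=O(\epsilon^{-2}\log^2(1/\epsilon)\log s)$. Rescaling $\delta$ by a constant gives the stated bounds.

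**The case $f\in\mathcal F_s$.** Take $K=\lceil24\sqrt{\log s}/\eta\rceil$. Lemma 1 with $g=T=f$ gives $\sum_{w(S)>K}f_S^2\le\eta$. Propositions 2 and 3 with $T=f$ then give $\|f-\Pi_{\mathcal A}f\|^2\le\eta+e^{-K}\le2\eta$. The rest of the proof is unchanged, and now $K^2=O(\epsilon^{-2}\log s)$. ∎

### E Proof of Theorem 2

**Lemma E.1.** *Every $T\in\mathcal T_s$ satisfies $\sum_{w(S)\le K}|T_S|\le s\,4^{K^2}$.*

*Proof.* Let $A$ be an interval and $\theta=1-|A|$. Since $\langle\mathbf 1_A,h_I\rangle=-\langle\mathbf 1_{A^c},h_I\rangle$, the absolute values of the coefficients of $\mathbf 1_A$ at level $\ell$ sum to at most $\theta2^{\ell/2}$. Therefore

$$
|A|+\sum_I4^{-\ell(I)}|\langle\mathbf 1_A,h_I\rangle|\le1-\theta+\theta\sum_{\ell\ge1}2^{-3\ell/2}\le1.
$$

Multiplying over coordinates, every box $Q$ satisfies $\sum_S4^{-\sum_{\alpha\in S}\ell(\alpha)}|(\mathbf 1_Q)_S|\le1$. Now use (1) and sum over the leaves. ∎

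Put $\beta=\eta/(s4^{K^2})$, so that $1/\beta\le e^{CK^2}$. Run Algorithm 1 to obtain $\mathcal A$. Call a coordinate *active* if it occurs in $\mathcal A$. There are at most $K|\mathcal A|$ active coordinates.

**Finding large coefficients.** Suppose we can evaluate a function $H$ of the active coordinates, with $|H|\le1$. The method of [16] finds a family $\mathcal L(H)$ of at most $3/\beta^2$ patterns of weight at most $K$, which includes every such pattern with $|H_S|\ge\beta$. We recall the argument.

Order the active coordinates. For a pattern $B$ on the first $i$ of them, let $W_i(B)$ be the sum of $H_S^2$ over all $S$ whose restriction to those coordinates is $B$. Then $\sum_BW_i(B)\le1$, and Parseval's identity gives

$$
W_i(B)=\mathbb E\big[H(Z,Z'')H(Z',Z'')h_B(Z)h_B(Z')\big].
$$

Here $Z$ and $Z'$ are uniform on the first $i$ coordinates, $Z''$ is uniform on the rest, and all three are independent. If $w(B)\le K$, the integrand is bounded by $2^{K^2}$, so simulation estimates $W_i(B)$ within $\beta^2/3$.

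At each stage, keep the patterns whose estimate is at least $2\beta^2/3$. At most $3/\beta^2$ survive, and each has at most $2^{K^2}$ extensions to examine at the next stage. The restrictions of every required pattern survive. The search uses $e^{O(K^2)}\log(1/\delta)$ evaluations of $H$ and no labels.

**Boosting.** Start from $H=0$ and repeat the following.

1. Put $\mathcal A'=\mathcal A\cup\mathcal L(H)$. Compute $\phi$ in the span of $\{h_S:S\in\mathcal A'\}$ with $\|\phi-\Pi_{\mathcal A'}(f-H)\|\le\eta$. If $\|\phi\|\ge3\eta$, replace $H$ by $\mathrm{clip}(H+\phi)$ and begin a new round.
2. Otherwise, estimate $\langle H-f,\mathrm{sign}\,H\rangle$ within $\eta$. If the estimate is at least $2\eta$, replace $H$ by $\mathrm{clip}(H-\eta\,\mathrm{sign}\,H)$ and begin a new round.
3. Otherwise, stop and output $\mathrm{sign}\,H$.

An update in step 1 lowers $\|f-H\|^2$ by at least $(2\eta)^2-\eta^2$. An update in step 2 lowers it by at least $2\eta^2-\eta^2$. Thus $\|f-H\|\le1$ throughout, and there are at most $\eta^{-2}$ updates.

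By induction, $H$ depends only on the first $K^2$ digits of the active coordinates. It can be evaluated in time $e^{O(K^2)}$ by replaying the updates. Quantities involving only $H$ are estimated by simulation. Correlations with $f$ are estimated by (E1), with $M=e^{CK^2}$ and a fresh batch in each round. After a union bound over all estimates, the resources are as claimed.

**The risk bound.** At termination,

$$
\|\Pi_{\mathcal A'}(f-H)\|\le4\eta,\qquad\langle H-f,\mathrm{sign}\,H\rangle\le3\eta.
$$

Let $T\in\mathcal T_s$, and expand $\langle f-H,P_tT\rangle$ in the Haar basis.

- Patterns in $\mathcal A'$ contribute at most $4\eta$.
- Patterns of weight greater than $K$ contribute at most $\eta$, by Proposition 1.
- On the remaining patterns, $f$ contributes at most $\eta$, by Propositions 2 and 3.
- On those same patterns $|H_S|<\beta$, so $H$ contributes at most $\eta$, by Lemma E.1.

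Hence $\langle f-H,P_tT\rangle\le7\eta$. Using Proposition 1, including the bound $|P_tT|\le1$,

$$
\langle f,T\rangle\le\langle H,P_tT\rangle+8\eta\le\langle H,\mathrm{sign}\,H\rangle+8\eta\le\langle f,\mathrm{sign}\,H\rangle+11\eta.
$$

A classifier $c$ has error $(1-\langle f,c\rangle)/2$. After (E2), the excess error is therefore at most $11\eta/2+4\eta\le\epsilon$. ∎

### F Proof of Theorem 3

The construction embeds a planted parity problem, of the kind studied in [8], in a monotone forest. In this section, inner products refer to the Bernoulli product distribution. We identify $x\in\{0,1\}^p$ with its support and assume $p\ge r^4$ and $p>r$.

**Construction.** For $a_1,\dots,a_p\in[0,1]$, the function $\prod_{j\in x}a_j$ belongs to $\mathcal F_s$. Indeed, it is the mean of $\mathbf 1(x\cap B=\emptyset)$ when $B$ contains each $j$ independently with probability $1-a_j$. Each of these indicators is a tree with at most $p+1=s$ leaves.

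For $\sigma\in\{-1,1\}^p$, put $f_\sigma=f_0+g_\sigma$, where

$$
f_0(x)=-\frac34\,2^{-|x|},\qquad g_\sigma(x)=\frac{2^{-r}}4\sum_{i=0}^r(-1)^{r-i}\binom ri\prod_{j\in x}\frac{1+\sigma_j\,i/r}4.
$$

The absolute values of the coefficients sum to one, and $\mathcal F_s$ is symmetric and convex. Hence $f_\sigma\in\mathcal F_s$.

Also $|g_\sigma(x)|\le\frac142^{-|x|}$. Adding an element to $x$ raises $f_0$ by $\frac382^{-|x|}$ and changes $g_\sigma$ by at most that amount. Hence $f_\sigma$ is nondecreasing.

**Size and correlations of $g_\sigma$.** Expanding the products gives

$$
g_\sigma(x)=\frac{4^{-|x|}}4\sum_{A\subseteq x}m_{|A|}\prod_{j\in A}\sigma_j,\qquad m_k=2^{-r}\sum_{i=0}^r(-1)^{r-i}\binom ri\Big(\frac ir\Big)^k.
$$

The numbers $m_k$ are normalized $r$th finite differences. Thus $m_k=0$ for $k<r$, $|m_k|\le1$ for all $k$, and $m_r=2^{-r}r!/r^r\ge(2e)^{-r}$.

It follows that $|g_\sigma(x)|\ge\frac14(8e)^{-r}$ when $|x|=r$. This event has probability at least $e^{-r}$, because $\binom pr\ge(p/r)^r$ and $(1-r/p)^{p-r}\ge e^{-r}$. For every $\sigma$, therefore,

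$$
\|g_\sigma\|^2\ge\tfrac1{16}(64e^3)^{-r}\ge e^{-10r}\ge2\epsilon. \tag{F.1}
$$

Now let $\sigma$ be uniform, and fix $\phi$ with $|\phi|\le2$. The monomials in $\sigma$ are orthonormal, and $\mathbb P(A\subseteq X)=(r/p)^{|A|}$. So

$$
\mathbb E_\sigma\langle\phi,g_\sigma\rangle^2\le\frac14\sum_{k\ge r}\binom pk\Big(\frac rp\Big)^{2k}\le\Big(\frac{r^2}p\Big)^r\le p^{-r/2}. \tag{F.2}
$$

**The oracle.** Suppose the algorithm makes at most $p^{r/8}$ queries, each with tolerance at least $p^{-r/8}$. Fix its internal randomness and answer every query with its exact mean under $f_0$. The queries and the output $\widehat f$ then do not depend on $\sigma$. By clipping, we may assume $|\widehat f|\le1$.

Each query can be written as $\chi_0(x)+y\chi_1(x)$ with $|\chi_1|\le1$. Its means under $f_\sigma$ and $f_0$ differ by $\langle\chi_1,g_\sigma\rangle$. By (F.2), Chebyshev's inequality, and a union bound, the following holds for all but a fraction $2p^{-r/8}$ of the vectors $\sigma$: every answer is valid for $f_\sigma$, and $|\langle\widehat f-f_0,g_\sigma\rangle|\le p^{-r/8}$.

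For these $\sigma$ and large $p$, (F.1) gives

$$
\|\widehat f-f_\sigma\|^2\ge\|g_\sigma\|^2-2\langle\widehat f-f_0,g_\sigma\rangle\ge2\epsilon-2p^{-r/8}>\epsilon.
$$

Averaging over the internal randomness, there is a $\sigma$ on which the algorithm fails with probability greater than $1/2$. ∎

## References

1. R. Agrawal and R. Srikant. Fast algorithms for mining association rules. *VLDB*, 1994.
2. G. Blanc, J. Lange, and L.-Y. Tan. Provable guarantees for decision tree induction: the agnostic setting. *ICML*, 2020. arXiv:2006.00743.
3. G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan. Properly learning decision trees in almost polynomial time. *FOCS*, 2021. arXiv:2109.00637.
4. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
5. D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.
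6. A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation* 82, 1989.
7. V. Feldman. Distribution-specific agnostic boosting. *Innovations in Computer Science*, 2010.
8. V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.
9. E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 1998.
10. E. Friedgut, with an appendix by J. Bourgain. Sharp thresholds of graph properties, and the $k$-SAT problem. *Journal of the AMS* 12, 1999.
11. H. Hatami. A structure theorem for Boolean functions with small total influences. *Annals of Mathematics* 176, 2012.
12. J. Kazemitabar, A. Amini, A. Bloniarz, and A. Talwalkar. Variable importance using decision trees. *NeurIPS*, 2017.
13. P. Keevash, N. Lifshitz, E. Long, and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *Journal of the AMS* 37, 2024.
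14. N. Keller, E. Mossel, and A. Sen. Geometric influences. *Annals of Probability* 40, 2012.
15. J. M. Klusowski and P. M. Tian. Nonparametric variable screening with optimal decision stumps. *AISTATS*, 2021. arXiv:2011.02683.
16. E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing* 22, 1993.
17. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1990.
18. E. Mossel and R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures & Algorithms* 23, 2003.
19. R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing* 37, 2007.
20. L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference* 139, 2009.
21. A. Soltani Moakhar, F. Ghahremani, K. Banihashem, and M. Hajiaghayi. Decision tree learning on product spaces. arXiv:2605.12983, 2026.
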